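# Capacity Pre-Logs of the K-User Perturbative Fiber Optical Channel with Co-Phased or Generic Intensity Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fully connected $K$-user first-order perturbative fiber channel with finite memory, keeping the cross-phase modulation terms that depend only on the interferers' intensities. When the coefficients at each receiver share a phase, we determine the low-noise and high-power pre-log regions. The sum pre-logs are $3K/4$ and $9K/4$, for all coefficient magnitudes. If these coefficients are imaginary at every receiver or at none, we also determine the leading-order sum capacity at every launch power above the noise level. For $K\ge3$ and generic complex coefficients, we determine the low-noise pre-log region and show that its sum is only $2K/3$.

## I. Introduction

The users of a wavelength division multiplexed (WDM) link disturb one another through cross-phase modulation (XPM). In first-order perturbative models [1], [2], the power of this disturbance grows as the cube of the launch power. Treating interference as noise (TIN) therefore gives a rate that peaks at a finite power. As the noise variance $\sigma^2$ decreases, the peak grows as $\frac23\log(1/\sigma^2)$. It is often called the nonlinear Shannon limit.

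Ramachandran, Barreiro, Liga and Alvarado [3] treated the perturbative model as an interference channel and asked how the rates of its users trade off. They considered two users, no memory and complex coefficients. The same authors [4] later gave bounds for $K$ users with memory under peak power constraints, and Ramachandran [5] considered average power constraints. For a model in which XPM is a pure phase rotation, Ghozlan and Kramer [6] obtained the full high-power pre-log by placing rings so that the rotations are multiples of $2\pi$. The perturbative model has no such periodicity.

The known bounds are far apart. The outer bounds in [4], [5] constrain each rate separately, and the sum-rate bound in [3] follows from its two individual bounds by the AM–GM inequality. They all allow a low-noise sum pre-log of $K$. TIN at the best power gives $2K/3$. The time-sharing schemes of [4], [5], in which all users but one keep a constant amplitude, give at most $(K+1)/2$. Quantifying the gap between time sharing and the capacity region is listed as future work in [5].

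In this paper, we ask whether many users can all pass the nonlinear Shannon limit at once, at what power this starts, and which property of the complex coefficients of [3] decides it. We work with the intensity-driven, finite-memory model of [4], [5], with complex coefficients and all links present. The answer depends on the *phases* of the coefficients.

- If the coefficients at each receiver share a phase, as they do in [3]–[5], the optimal symmetric low-noise pre-log is $3/4$ for every $K\ge 2$ and every memory length. We find the whole pre-log region, at low noise and at high power (Theorem 2).
- If, in addition, they are imaginary at every receiver or at none, we find the leading-order curve of sum capacity against power. It stays at the nonlinear Shannon limit over a range of powers and then rises again (Theorem 1).
- If $K\ge3$ and the phases are generic, the optimal symmetric low-noise pre-log is $2/3$. We find the whole low-noise region in this case too (Theorem 3).

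Our scheme aligns the *intensities* of the interferers. Each receiver recovers its own ring and the total interference from the received amplitude, and then corrects the received phase.

The scheme builds on interference alignment [7], in particular on the monomial alphabets of Motahari *et al.* [8] and Stotz and Bölcskei [9]. Jafarian and Vishwanath [10] studied alignment for noiseless multiplicative channels over finite fields. On fully connected linear channels with $K\geq 3$, alignment falls short for rational gains [11]. Here no magnitudes are exceptional, because a user's mean intensity changes its effective direct gain without disturbing the alignment.

We also use the noise-level private layer of Etkin, Tse and Wang [12], which Jafar and Vishwanath [13] combined with alignment. Our converses adapt the genie arguments of [12], [14] and the auxiliary output densities of [15].

## II. Channel Model

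There are $K\ge2$ users, and the one-sided memory is $M\ge0$. At time $i\in[1:n]$, receiver $k$ observes

$$
Y_k[i]=X_k[i]\big(1+T_k[i]\big)+N_k[i],\qquad T_k[i]=\sum_{l\ne k}\sum_{|m|\le M}c_{kl}[m]\,A_l[i-m], \tag{1}
$$

where $A_l=|X_l|^2$ and the inputs vanish outside $[1:n]$. The noise samples are independent and circularly symmetric Gaussian, with total variance $\sigma^2$. The inputs satisfy

$$
\frac1n\sum_{i=1}^n\mathbb E|X_k[i]|^2\le P. \tag{2}
$$

Our schemes obey $|X_k[i]|^2\le P$, so all results also hold under a peak constraint.

The complex taps $c_{kl}[m]$ are fixed and known to all users. We assume *full connectivity*: for each $k\ne l$, some tap is nonzero. Let $m_{kl}$ be the smallest $m$ with $c_{kl}[m]\ne0$, and call $c^\circ_{kl}=c_{kl}[m_{kl}]$ the leading tap. We consider two classes of channels.

**Co-phased channels.** Here $c_{kl}[m]=g_k\,t_{kl}[m]$ with $|g_k|=1$ and $t_{kl}[m]\ge0$. Such a channel has *order* $q=1$ if $\operatorname{Re}g_k\ne0$ for all $k$, and order $q=2$ if $\operatorname{Re}g_k=0$ for all $k$. The memoryless channel of [3], with nonzero coefficients, is co-phased with $K=2$ and $M=0$. The channel of [4], [5] is co-phased with $g_k=j$.

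**Phase-generic channels.** Here every leading tap has a nonzero real part, and $c^\circ_{kl}/c^\circ_{kl'}\notin\mathbb R$ for all distinct $k,l,l'$. Almost every choice of complex taps is phase-generic.

Throughout, $0<\sigma\le1$ and $P\ge\sigma^2$, and logarithms are to base 2. We write

$$
G=1+P,\qquad S=\frac{G\sqrt P}{\sigma},\qquad B=\frac{G^2}{\sigma\sqrt P},
$$

so that $B\ge S\ge1$. The letter $C$ denotes positive constants that depend only on $K$, $M$ and the taps, and may change from line to line. A subscript marks a further dependence. We write $a\asymp b$ for $b/C\le a\le Cb$.

## III. Sum Capacity and Pre-Log Regions

An $(n,2^{nR_1},\dots,2^{nR_K})$ code has $K$ independent uniform messages. Encoder $k$ maps its own message to $X_k^n$, and decoder $k$ estimates that message from $Y_k^n$ alone. The capacity region $\mathcal C$ is the closure of the set of rate tuples achievable with vanishing error probability. Its largest sum rate is $C_\Sigma$.

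The *low-noise pre-log region* is the set of limits of $\mathbf R/\log(1/\sigma^2)$, with $\mathbf R\in\mathcal C$, as $\sigma\to0$ at fixed $P$. The *high-power pre-log region* is the set of limits of $\mathbf R/\log P$ as $P\to\infty$ at fixed $\sigma$.

**Theorem 1.** *Let the channel be co-phased of order $q\in\{1,2\}$, and define*

$$
\Gamma=\begin{cases}
P/\sigma^2, & \sigma^2\le P\le\sigma^{2/3}, &\text{(i)}\\
\sigma^{-4/3}, & \sigma^{2/3}\le P\le\sigma^{2/(3q+3)}, &\text{(ii)}\\
P^{q+1}/\sigma^2, & \sigma^{2/(3q+3)}\le P\le\sigma^{2/(4q+3)}, &\text{(iii)}\\
P^{1/4}/\sigma^{3/2}, & \sigma^{2/(4q+3)}\le P\le1, &\text{(iv)}\\
P^{9/4}/\sigma^{3/2}, & P\ge1. &\text{(v)}
\end{cases}
$$

*For every $\eta\in(0,1)$, uniformly in $P$ and $\sigma$,*

$$
(1-\eta)K\log\Gamma-C_\eta\le C_\Sigma\le K\log\Gamma+C. \tag{3}
$$

*In particular, $C_\Sigma\sim K\log\Gamma$ whenever $P/\sigma^2\to\infty$.*

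For $p\in\{2,3\}$, let

$$
\mathcal D_p=\Big\{\mathbf d\in\mathbb R_+^K:\ \sum_{k\in\mathcal A}d_k\le\frac{|\mathcal A|+1}{2}\ \text{ for all }\mathcal A\subseteq[1:K]\text{ with }1\le|\mathcal A|\le p\Big\}.
$$

**Theorem 2.** *For every co-phased channel, the low-noise pre-log region is $\mathcal D_2$ and the high-power pre-log region is $3\mathcal D_2$. The sum pre-logs are $3K/4$ and $9K/4$.*

**Theorem 3.** *For every phase-generic channel with $K\ge3$, the low-noise pre-log region is $\mathcal D_3$, and the sum pre-log is $2K/3$. Moreover, for $\sigma^{2/3}\le P\le1$,*

$$
-C\le C_\Sigma-K\log\sigma^{-4/3}\le\frac K3\log\log\frac4\sigma+C. \tag{4}
$$

*Proofs.* See Appendix C, which combines the outer bounds of Appendix A with the inner bounds of Appendix B.

The two classes differ for a geometric reason. With co-phased taps, $T_k$ moves along a line, on which the contributions of all interferers can be made to overlap. With generic phases, two interferers move $T_k$ in independent directions. A receiver that knows the remaining inputs can then read both of their intensities, and this limits the sum of any three rates.

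## IV. Numerical Results

Table I evaluates the results along $P=\sigma^{2\alpha}$. It lists the limit of $C_\Sigma/(K\log\sigma^{-2})$ as $\sigma\to0$, together with the upper bound obtained by constraining each rate separately. Power increases from left to right.

**Table I. Pre-log per user against launch power**

| $\alpha$ | $1/3$ | $1/6$ | $1/7$ | $1/9$ | $1/11$ | $0$ |
|---|---|---|---|---|---|---|
| Individual outer bounds | 0.667 | 0.833 | 0.857 | 0.889 | 0.909 | 1 |
| Co-phased, $q=1$ | 0.667 | 0.667 | 0.714 | 0.722 | 0.727 | 0.750 |
| Co-phased, $q=2$ | 0.667 | 0.667 | 0.667 | 0.667 | 0.727 | 0.750 |
| Phase-generic, $K\ge3$ | 0.667 | 0.667 | 0.667 | 0.667 | 0.667 | 0.667 |

TIN with power back-off gives $0.667$ in every column. For the three-user channel of [4], the earlier schemes and bounds place the low-noise sum pre-log between $2$ and $3$, and its value is $2.25$. For twenty users they place it between $13.33$ and $20$, and its value is $15$.

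These are asymptotic statements about the model (1). The constants in (3) may be large, and we make no claim about gains at practical noise levels. The model does not conserve energy [4], which is why the high-power pre-logs exceed one.

The rise after the plateau also depends on the interference changing the received amplitude. For $q=1$ this is a first-order effect. For $q=2$ it is a second-order effect, and it disappears if $1+T_k$ is replaced by $e^{T_k}$ (Remark 1 in Appendix A).

## V. Conclusions

In the fully connected, intensity-driven perturbative channel, any number of users can pass the nonlinear Shannon limit together when the taps at each receiver share a phase. For three or more users and generic phases, that limit gives the correct low-noise sum pre-log. The perturbation terms that depend on the interferers' phases are not covered here, nor is the high-power region of phase-generic channels.

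## Appendix A: Outer Bounds

**Proposition 1.** *For any fully connected taps, every achievable tuple satisfies the following for distinct $k,l,l'$.*

*(a) $R_k\le2\log S+C$.*

*(b) $R_k+R_l\le\log(G^4\sqrt P/\sigma^3)+C$.*

*(c) If $c^\circ_{kl}/c^\circ_{kl'}\notin\mathbb R$, then $R_k+R_l+R_{l'}\le\log(G^6/\sigma^4)+\log\log(2S)+C$.*

*(d) If $\sigma^{2/3}\le P\le1$, then $R_k+R_l\le2\log\big(\max\{P^{q+1},\sigma^{2/3}\}/\sigma^2\big)+C$. Here $q=1$ is always allowed, and $q=2$ is allowed if all taps are imaginary.*

### A. Preliminaries

Fix a sequence of reliable codes. We omit terms that vanish as $n\to\infty$, and often the time index. Let $\bar{\mathbb E}$ denote expectation followed by averaging over $i$. To handle the average power constraint, define

$$
\Lambda[i]=\Big\lceil1+\sum_k\frac{|N_k[i]|}{\sigma}+\sum_k\sum_{|m|\le M}\frac{A_k[i-m]}{P}\Big\rceil .
$$

By (2), $\bar{\mathbb E}\Lambda\le C$. A nonnegative integer variable of mean $a$ has entropy at most $\log(e(1+a))$. Jensen's inequality therefore gives $\frac1n\sum_iH(\Lambda[i])\le C$ and $\bar{\mathbb E}\log\Lambda\le C$.

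We write $a\preceq b$ if $a\le C\Lambda^Cb$ pointwise. This implies $\bar{\mathbb E}\log a\le\bar{\mathbb E}\log b+C$. For any side information $J$ and any conditional density $f$,

$$
h(Y\mid J)\le H(\Lambda)+h(Y\mid J,\Lambda)\le H(\Lambda)-\mathbb E\log f(Y\mid J,\Lambda). \tag{5}
$$

We also need an area bound. The points within distance $w$ of the annulus $\{\gamma^2Q\le|y|^2\le\gamma^2(Q+\epsilon)\}$ occupy an area of at most

$$
\pi\big(\gamma^2\epsilon+4w\gamma\sqrt{Q+\epsilon}+w^2\big). \tag{6}
$$

For receiver $k$, put $\zeta=1+G|X_k|/\sigma$ and $\mu=\min\{P,\sigma/|X_k|\}$. Since $|1+T_k|\preceq G$,

$$
|Y_k|\preceq\sigma\zeta,\qquad \zeta\preceq S,\qquad \mu\zeta\le P+G\le2G. \tag{7}
$$

Let $I_k=\frac1nI(X_1^n,\dots,X_K^n;Y_k^n)$, which is at most $\frac1n\sum_ih(Y_k[i])-\log(\pi e\sigma^2)$. By (7), $Y_k$ lies in a disc of radius $r=C\Lambda^C\sigma S$. Apply (5) with each of the following densities on that disc:

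$$
\frac1{\pi r^2},\qquad\frac1{2\pi r|y|},\qquad\frac1{\pi\ln(1+r^2/\sigma^2)\,(\sigma^2+|y|^2)}.
$$

The result is

$$
I_k\le C+\min\big\{2\log S,\ \ \log S+\bar{\mathbb E}\log\zeta,\ \ 2\bar{\mathbb E}\log\zeta+\log\log(2S)\big\}. \tag{8}
$$

Fano's inequality gives $R_k\le I_k$, so (a) follows.

### B. What a receiver learns about the interferers

For $\epsilon>0$, let $Q_l[i]=\epsilon\lfloor A_l[i]/\epsilon\rfloor$ and $H_l=\frac1nH(Q_l^n)$.

**Lemma 1.** *Let $\mathcal L=\{l\}$, or let $\mathcal L=\{l,l'\}$ with $c^\circ_{kl}/c^\circ_{kl'}\notin\mathbb R$, where $k\notin\mathcal L$. Then*

$$
R_k+\sum_{s\in\mathcal L}H_s\le I_k+|\mathcal L|\,\bar{\mathbb E}\log(1+\mu/\epsilon)+C.
$$

*Proof.* Let $\mathcal O$ be the set of users outside $\mathcal L\cup\{k\}$. The inputs are independent, so Fano's inequality and the chain rule give

$$
\begin{aligned}
nR_k&\le I(X_k^n;Y_k^n\mid X_{\mathcal O}^n)\\
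&\le nI_k-I(Q_{\mathcal L}^n;Y_k^n\mid X_k^n,X_{\mathcal O}^n)\\
&=nI_k-n\sum_{s\in\mathcal L}H_s+H(Q_{\mathcal L}^n\mid Y_k^n,X_k^n,X_{\mathcal O}^n).
\end{aligned}
$$

We bound the last entropy by describing $Q_{\mathcal L}^n$ in steps. Step $i\in[1:n]$ describes $\Lambda[i]$ and then $Q_s[i-m_{ks}]$ for $s\in\mathcal L$. At most $M$ samples of each user are never reached. We describe them beforehand, at a total cost of $o(n)$, because each has mean at most $nP$.

At step $i$, every other sample of a user $s\in\mathcal L$ that enters $T_k[i]$ has a smaller index, and so is known to within $\epsilon$. If $X_k[i]\neq0$, then $Y_k[i]/X_k[i]$ determines

$$
\sum_{s\in\mathcal L}c^\circ_{ks}\,A_s[i-m_{ks}]
$$

to within $C\epsilon+\Lambda\sigma/|X_k[i]|$. The leading taps in this sum are linearly independent over $\mathbb R$. Each intensity in it is therefore determined to within $C\Lambda(\epsilon+\sigma/|X_k[i]|)$.

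In all cases, each intensity also lies in $[0,\Lambda P]$. Hence each new quantized sample has at most $C\Lambda(1+\mu/\epsilon)$ possible values. Summing the expected logarithms over $i$ proves the lemma. ∎

### C. Proof of (b) and (c)

Take $\epsilon=\sigma\sqrt P/G\le P$. Giving receiver $s$ all the other inputs yields

$$
R_s\le H_s+\frac1n\sum_ih\big(Y_s[i]\mid Q_s[i],T_s[i]\big)-\log(\pi e\sigma^2).
$$

Use (6) with $\gamma=|1+T_s|$ and $w=\Lambda\sigma$. Given $(Q_s,T_s,\Lambda)$, the output $Y_s$ lies in a set of area $\preceq G^2\epsilon+\sigma G\sqrt P+\sigma^2\preceq\sigma^2S$. The uniform density in (5) then gives

$$
R_s\le H_s+\log S+C. \tag{9}
$$

By (7), $\mu/\epsilon\le2B/\zeta$ and $\zeta\preceq B$, so $1+\mu/\epsilon\preceq B/\zeta$. Combining Lemma 1 with (9) and $SB=G^3/\sigma^2$, we obtain

$$
R_k+\sum_{s\in\mathcal L}R_s\le I_k-|\mathcal L|\,\bar{\mathbb E}\log\zeta+|\mathcal L|\log(G^3/\sigma^2)+C.
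$$

The second bound in (8) now gives (b), and the third gives (c).

### D. Proof of (d)

Take $\epsilon=\max\{P^{q+1},\sigma^{2/3}\}$. Then $\epsilon\le P\le1$ and $\sigma\le\epsilon^{3/2}$. We construct a density $f(y\mid Q_k,\Lambda)$ such that

$$
\frac{1+\mu/\epsilon}{f(Y_k\mid Q_k,\Lambda)}\preceq\epsilon. \tag{10}
$$

*Case $Q_k>0$.* Here $|X_k|\ge\sqrt\epsilon$, so $\mu/\epsilon\le1$. The quantity $\big||1+T_k|-1\big|$ is at most $|T_k|$, and at most $|T_k|^2/2$ if $T_k$ is imaginary. Thus

$$
\big||Y_k|-|X_k|\big|\preceq P^{q+1/2}+\sigma\le2\epsilon/\sqrt P. \tag{11}
$$

By (6) with $\gamma=1$, the output lies in a set of area $\preceq\epsilon$ determined by $(Q_k,\Lambda)$. The uniform density on this set satisfies (10).

*Case $Q_k=0$.* Here $|Y_k|\preceq\sigma\zeta\le3\sqrt\epsilon$. Take $f=1/(2\pi r|y|)$ on a disc of radius $r=C\Lambda^C\sqrt\epsilon$. Since $\mu\zeta\le4$, the left side of (10) is

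$$
\preceq\sqrt\epsilon\,\sigma\zeta\,(1+\mu/\epsilon)\le\sqrt\epsilon\,\big(3\sqrt\epsilon+4\sigma/\epsilon\big)\le7\epsilon .
$$

This establishes (10). Next,

$$
I_k\le H_k+\frac1n\sum_ih\big(Y_k[i]\mid Q_k[i]\big)-\log(\pi e\sigma^2).
$$

Together with Lemma 1, (5) and (10), this gives

$$
R_k+H_l-H_k\le\log(\epsilon/\sigma^2)+C.
$$

Adding the same inequality with $k$ and $l$ exchanged proves (d). ∎

**Remark 1.** Suppose the taps are imaginary, $\sigma^{2/3}\le P\le1$, and $1+T_k$ in (1) is replaced by $e^{T_k}$. In Lemma 1 the receiver then learns $T_k$ modulo $2\pi j$, to within $\pi|N_k|/|X_k|$. Since $|T_k|\le C\Lambda$, this multiplies the number of candidates by at most $C\Lambda$, so the lemma still holds. The left side of (11) is now at most $|N_k|$, so the proof of (d) works with $\epsilon=\sigma^{2/3}$. The TIN bound (12) below also holds, because $|e^{T_k}-1|\le|T_k|$. For this model, therefore, $C_\Sigma=K\log\sigma^{-4/3}+O(1)$ over the whole range.

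## Appendix B: Inner Bounds

All inputs below are peak limited, i.i.d. in time and independent across users. Separating blocks of $n$ symbols by $M$ zeros makes the channel memoryless from block to block. Random coding with single-user decoding then achieves the rates $\liminf_n\frac1nI(X_k^n;Y_k^n)$ simultaneously. Since the inputs are i.i.d., each of these rates is at least $I(X_k[i];Y_k[i])$ at an *interior* time, meaning $M<i\le n-M$.

### A. Treating interference as noise

Let each input be uniform on the disc $|x|^2\le P'=\min\{P,\sigma^{2/3}\}$. Then $\mathbb E|Y_k-X_k|^2\le\sigma^2+CP'^3\le C\sigma^2$. For any taps, every user therefore achieves

$$
h(X_k)-h(X_k-Y_k)\ge\log\big(\min\{P,\sigma^{2/3}\}/\sigma^2\big)-C. \tag{12}
$$

### B. An aligned set of intensities

A set is $\Delta$-*separated* if its distinct points are at least $\Delta$ apart.

**Lemma 2.** *Fix real numbers $t_{kl}[m]$ and $\eta\in(0,1)$. For every $\Delta>0$ there is a finite nonempty set $\mathcal U\subset[0,\frac14]$ with*

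$$
\log|\mathcal U|\ge(1-\eta)\log(1/\Delta)-C_\eta
$$

*such that $\mathcal U$ and all the sets*

$$
\mathcal V_k=\Big\{\sum_{l\ne k}\sum_mt_{kl}[m]\,u_{l,m}:\ u_{l,m}\in\mathcal U\Big\}
$$

*are $\Delta$-separated.*

*Proof.* Put $\tau=\eta/2$. Let $\Omega_d\subset\mathbb R$ be the additive group generated by the monomials of degree at most $d$ in the numbers $t_{kl}[m]$. It is free abelian, of some rank $r_d\ge1$ that grows at most polynomially in $d$. We can therefore fix $d$ with $r_{d+1}<(1+\tau)r_d$.

Fix bases of $\Omega_d$ and $\Omega_{d+1}$. Let $\mathcal W$ consist of the $\nu^{r_d}$ elements of $\Omega_d$ with coordinates in $[0:\nu-1]$. Let $\mathcal E$ be the union of $\mathcal W-\mathcal W$ and the $K$ sumsets $\sum_{l\neq k}\sum_m t_{kl}[m](\mathcal W-\mathcal W)$.

Multiplication by $1$ or by any $t_{kl}[m]$ is a homomorphism from $\Omega_d$ to $\Omega_{d+1}$. The elements of $\mathcal E$ thus have coordinates of size at most $C_\eta\nu$. Fix $\nu\ge2$ so large that

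$$
|\mathcal E|\le(C_\eta\nu)^{r_{d+1}}\le|\mathcal W|^{1+\tau}.
$$

Let $e_0$ be the smallest modulus of a nonzero element of $\mathcal E$, and let $w_0$ be the largest modulus in $\mathcal W$.

For an integer $J\ge1$, draw $\boldsymbol\xi$ uniformly from $[0,1]^J$. Each nonzero $\mathbf e\in\mathcal E^J$ satisfies $\Pr(|\langle\boldsymbol\xi,\mathbf e\rangle|<x)\le2x/e_0$. By the union bound, some $\boldsymbol\xi$ satisfies $|\langle\boldsymbol\xi,\mathbf e\rangle|\ge e_0|\mathcal E|^{-J}/4$ for all such $\mathbf e$. With this $\boldsymbol\xi$, set

$$
\mathcal U=\Big\{\frac18+\frac{\langle\boldsymbol\xi,\mathbf w\rangle}{8Jw_0}:\ \mathbf w\in\mathcal W^J\Big\}.
$$

Distinct $\mathbf w$ give distinct points, so $|\mathcal U|=|\mathcal W|^J$. Any difference of two points of $\mathcal U$, or of $\mathcal V_k$, equals $\langle\boldsymbol\xi,\mathbf e\rangle/(8Jw_0)$ for some $\mathbf e\in\mathcal E^J$. If it is nonzero, its modulus is at least

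$$
\frac{e_0|\mathcal W|^{-(1+\tau)J}}{32Jw_0}\ge\frac{|\mathcal W|^{-(1+\eta)J}}{C_\eta}.
$$

Choose the largest $J$ for which the right side is at least $\Delta$. If there is none, take $J=0$ and a single point. In either case $(1+\eta)(J+1)\log|\mathcal W|\ge\log(1/\Delta)-C_\eta$, which gives the claim. ∎

### C. Aligned ring modulation

Let the channel be co-phased. Put $\kappa_k=\min\{1,P\}$ if $\operatorname{Re}g_k\ne0$, and $\kappa_k=\min\{1,P^2\}$ otherwise. Let $\kappa=\min_k\kappa_k$.

**Proposition 2.** *On a co-phased channel, for every $\eta\in(0,1)$, all users can simultaneously achieve rates of at least $(1-\eta)\log\Gamma'-C_\eta$, where*

$$
\Gamma'=G^2\min\big\{\kappa P/\sigma^2,\ P^{1/4}/\sigma^{3/2}\big\}.
$$

*Proof.* **Step 1: reductions.** Let $\bar t_k=\sum_{l\ne k}\sum_mt_{kl}[m]>0$. For $v\in[\bar t_k/4,\bar t_k]$, define

$$
\Phi_k(v)=|1+g_kPv|^2,\qquad\text{so that}\qquad\Phi_k'(v)=2P(\operatorname{Re}g_k+Pv).
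$$

There are constants $0<P_0\le1\le P_1$ such that, whenever $P\notin(P_0,P_1)$, the derivative has constant sign on this interval and

$$
\Phi_k\asymp G^2,\qquad|\Phi_k'|\asymp\kappa_kG^2. \tag{13}
$$

If $P\le C\sigma^{2/3}$, the proposition follows from (12), since $\Gamma'\le S^2$. Also, lowering $P$ by a bounded factor changes $\Gamma'$ by a bounded factor. We may therefore assume that $P\notin(P_0,P_1)$ and that $\rho:=\sigma/P^{3/2}\le\frac14$.

**Step 2: inputs.** Take $\mathcal U$ from Lemma 2 with

$$
\Delta=C_0\max\{\rho/\kappa,\sqrt\rho\}.
$$

The constant $C_0\ge2$ is chosen in Step 3, and the constants $C$ in Steps 2 and 3 do not depend on it. For biases $b_k\in[\frac14,\frac12]$, also chosen in Step 3, let

$$
X_k=\sqrt{P(b_k+U_k+\rho Z_k)}\;e^{j\Theta_k}.
$$

Here $U_k$, $Z_k$ and $\Theta_k$ are independent and uniform on $\mathcal U$, $[0,1]$ and $[0,2\pi)$. Then $|X_k|^2\le P$. Given $U_k$, the input is uniform on a ring of area $\pi P\rho$. The rings are disjoint because $\Delta>\rho$.

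At an interior time $i$, put

$$
V_k=\sum_{l\ne k}\sum_mt_{kl}[m]\big(b_l+U_l[i-m]\big).
$$

This variable is independent of $X_k$. It takes values in a translate of $\mathcal V_k$ that lies in $[\bar t_k/4,\bar t_k]$ and *does not depend on $b_k$*. Since $P^{3/2}\rho=\sigma$,

$$
Y_k=X_k(1+g_kPV_k)+D_k+N_k,\qquad|D_k|\le C\sigma. \tag{14}
$$

By (13), $Y_k/(1+g_kPV_k)$ estimates $X_k$ with mean-square error at most $C\sigma^2/G^2$. Hence

$$
\begin{aligned}
I(X_k;Y_k)&\ge I(X_k;U_k,V_k)+I(X_k;Y_k\mid U_k,V_k)-H(U_k,V_k\mid Y_k)\\
&\ge\log|\mathcal U|+\log(\pi P\rho)-\log(C\sigma^2/G^2)-H(U_k,V_k\mid Y_k)\\
&\ge\log|\mathcal U|+\log B-C-H(U_k,V_k\mid Y_k).
\end{aligned}\tag{15}
$$

**Step 3: the amplitude almost determines $(U_k,V_k)$.** We show that some choice of biases gives $H(U_k,V_k\mid Y_k)\le C$ for every $k$.

Round $N_k$ to the nearest point $\hat N_k$ of $\sigma(\mathbb Z+j\mathbb Z)$. Then $H(\hat N_k)\le C$. By (13), (14) and $\sigma/\sqrt P\le\rho G$,

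$$
\Big|\,|Y_k-\hat N_k|^2/P-(b_k+U_k)\Phi_k(V_k)\Big|\le C\rho G^2 .
$$

Suppose the true pair is $(u,v)$. Every pair $(u',v')$ consistent with $(Y_k,\hat N_k)$ then satisfies

$$
\Big|(u'-u)\Phi_k(v')+(b_k+u)\big(\Phi_k(v')-\Phi_k(v)\big)\Big|\le C\rho G^2. \tag{16}
$$

Let $L_k(u,v)$ be the number of pairs $(u',v')$ in the alphabet of $(U_k,V_k)$ that satisfy (16). Then

$$
H(U_k,V_k\mid Y_k)\le H(\hat N_k)+\log\mathbb E\,L_k(U_k,V_k). \tag{17}
$$

By (13), the two terms in (16) have moduli $\asymp G^2|u'-u|$ and $\asymp\kappa_kG^2|v'-v|$. If exactly one of the two differences is nonzero, the left side of (16) is at least $\kappa G^2\Delta/C\ge C_0\rho G^2/C$. Fix $C_0$ so large that this case is impossible.

Now suppose both differences are nonzero. Since $\rho\le\kappa_k\Delta\le\kappa_k|v'-v|$, inequality (16) forces

$$
|u'-u|\le C\kappa_k|v'-v|.
$$

For a given $v'$, this confines $u'\ne u$ to a set of at most $C\kappa_k|v'-v|/\Delta$ points. This set does not depend on $b_k$.

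Fix the other biases and draw $b_k$ uniformly from $[\frac14,\frac12]$. The expression inside the modulus in (16) is affine in $b_k$, with slope $\Phi_k(v')-\Phi_k(v)$. Each remaining pair therefore satisfies (16) with probability at most $C\rho/(\kappa_k|v'-v|)$. There are at most $C/\Delta$ values $v'\ne v$, so

$$
\mathbb E_{b_k}L_k(u,v)\le1+\sum_{v'\ne v}\frac{C\kappa_k|v'-v|}{\Delta}\cdot\frac{C\rho}{\kappa_k|v'-v|}\le1+\frac{C\rho}{\Delta^2}\le C.
$$

Average this over the symbols and over independent uniform biases, and sum over $k$. Some deterministic bias vector then has $\sum_k\mathbb E\,L_k(U_k,V_k)\le C$. By (17), it has the required property.

**Step 4: the rate.** By (15), Lemma 2 and $B\ge1$, every user achieves at least $(1-\eta)\log(B/\Delta)-C_\eta$. Finally, $B/\Delta=\Gamma'/C_0$. ∎

**Remark 2.** If the nonzero taps at each receiver have rational ratios, we can take $\mathcal U=C\Delta\mathbb Z\cap[0,\frac14]$. Proposition 2 and (3) then hold with $\eta=0$.

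### D. Corner points

Letting all users but one keep a constant amplitude is the strategy of [4]. We show that these users can still obtain the full pre-log of phase modulation.

**Proposition 3.** *For suitable constants $P_0,P_1>0$, the rates $R_1\ge2\log S-C$ and $R_l\ge\log S-C$, $l\ne1$, are simultaneously achievable in each of the following cases.*

1. *The channel is co-phased or phase-generic, and $P\le P_0$. Here $C$ may depend on $P$.*
2. *The channel is co-phased, and $P\ge P_1$.*

*Proof.* Let $X_1$ be uniform on $\{P/4\le|x|^2\le P\}$. For $l\ne1$, let $X_l=\sqrt Pe^{j\Theta_l}$ with uniform phase. For suitable $P_0$ and $P_1$, we have $|1+T_k|\asymp G$ whenever all the intensities entering $T_k$ lie in $[P/4,P]$. At interior times $T_1$ is a constant, so

$$
I(X_1;Y_1)\ge\log(3\pi P/4)-\log(C\sigma^2/G^2)\ge2\log S-C.
$$

Fix $l\ne1$ and an interior time $i$. Regard $\Psi=|1+T_l[i]|^2$ as a function of the intensities $A_1[i-m]\in[P/4,P]$. Its partial derivatives are $2\operatorname{Re}\big(c_{l1}[m]^*(1+T_l[i])\big)$, and have modulus at most $CG$.

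The derivative for $m=m_{l1}$ has constant sign and modulus at least $G/C$. Indeed, for a co-phased channel it equals $2t_{l1}[m_{l1}](\operatorname{Re}g_l+Pv)$ with $v\in[\bar t_l/4,\bar t_l]$. For a phase-generic channel it equals $2\operatorname{Re}c^\circ_{l1}+O(P)$.

Let $\epsilon=\sigma/\sqrt P$, and let $Q[i]$ be $A_1[i]$ rounded down to the grid $P/4+\epsilon\mathbb Z$. With $\lambda=\lceil1+|N_l[i]|/\sigma\rceil$,

$$
\big|\,|Y_l[i]|^2/P-\Psi\big|\le C\lambda^2G\epsilon .
$$

Replacing the samples of $A_1$ with index below $i-m_{l1}$ by their quantized values changes $\Psi$ by at most $CG\epsilon$. Given those values, $Y_l[i]$ and $\lambda$, the sample $Q[i-m_{l1}]$ therefore has at most $C\lambda^2$ possible values. Both $H(\lambda)$ and $\mathbb E\log\lambda$ are bounded. Describing the $2M$ unreached samples first and the others in order, we obtain

$$
H(Q^n\mid Y_l^n)\le Cn+o(n).
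$$

Let $\hat T_l$ be $T_l$ computed from $Q^n$. At interior times, $Y_l/(1+\hat T_l)=X_l+E$ with $\mathbb E|E|^2\le C\sigma^2/G^2$. The angle between $X_l+E$ and $X_l$ is at most $\pi|E|/\sqrt P$, so its mean square is at most $C/S^2$. Hence $I(\Theta_l[i];Y_l[i],Q^n)\ge\log S-C$. Since the phases are independent,

$$
I(X_l^n;Y_l^n)\ge I(\Theta_l^n;Y_l^n,Q^n)-H(Q^n\mid Y_l^n)\ge n(\log S-C)-o(n).\qquad∎
$$

## Appendix C: Proofs of Theorems 1–3

### A. Theorem 1

For the upper bound, use Proposition 1(a) in regime (i), part (d) in regimes (ii) and (iii), and part (b) in regimes (iv) and (v). Use $G\le2\max\{1,P\}$, and average the two-user bounds over all pairs.

For the lower bound, use (12) in regimes (i) and (ii). In regimes (iii)–(v) we have $\Gamma'\ge\Gamma$, so Proposition 2 applies. ∎

### B. Theorems 2 and 3

Normalize rates by $2\log S$. This is asymptotic to $\log(1/\sigma^2)$ at low noise and to $3\log P$ at high power. It suffices to show that the normalized region is $\mathcal D_p$, with $p=2$ for Theorem 2 and $p=3$ for Theorem 3.

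*Converse.* Proposition 1(a) gives $d_k\le1$. The bound in part (b) equals $3\log S+\log(G/P)+C$, which gives $d_k+d_l\le\frac32$ in both limits. For a phase-generic channel at low noise, part (c) gives $d_k+d_l+d_{l'}\le2$.

*Achievability.* Proposition 3 gives the point $(1,\frac12,\dots,\frac12)$ and its permutations. At low noise we apply it with the fixed power $\min\{P,P_0\}$.

The symmetric point $d_k=\frac12+\frac1{2p}$ is also achievable. For $p=3$, this is (12). For $p=2$, it follows from Proposition 2, since $\eta$ is arbitrary and $\log\Gamma'\sim\frac32\log S$ in both limits.

Now let $\mathbf d\in\mathcal D_p$, and put $x_k=\max\{2d_k-1,0\}$. Relabel the users so that $x_1\ge\dots\ge x_K$. Applying the definition of $\mathcal D_p$ to those $k\le p$ with $x_k>0$ gives $x_1+\dots+x_p\le1$. Share time as follows.

- Use the symmetric point for a fraction $px_p$.
- For each $k<p$, use the corner point that favors user $k$ for a fraction $x_k-x_p$.
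- Use any corner point for the remaining fraction $1-(x_1+\dots+x_p)$.

User $k$ then obtains at least $\frac12+\frac12\max\{x_k,x_p\}\ge d_k$. The region is therefore $\mathcal D_p$. Averaging the constraints with $|\mathcal A|=p$ shows that the symmetric point maximizes the sum.

Finally, the lower bound in (4) is (12). The upper bound follows by averaging Proposition 1(c) over all triples, with $G\le2$ and $S\le2/\sigma$. ∎
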